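\documentclass[letter, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Global Convergence of Detailed-Balanced Laplacian
Dynamics on Hypergraphs: A Chi-Square Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field closure of a continuous-time Markov chain with memory is a
nonlinear Laplacian system on a hypergraph. A theorem of Cui et al.\ states
that, under detailed balance and strong connectivity, this system converges
to the positive equilibrium of the same total mass. We give a short proof
for positive initial states. It uses one rational Lyapunov function, and
needs neither an invariance principle nor a separate positivity or
persistence argument. The original statement does not specify the initial
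state, and it fails for some states with zero entries. Under the same two
assumptions, we determine exactly the nonnegative initial states for which
it holds.
\end{abstract}

\section{Introduction}

A Markov chain with memory selects its next state from an ordered list of
past states, so its transitions form a tensor \cite{wu}. Cui, Wang,
Jard\'on-Kojakhmetov, Johansson and Cao \cite{cui} approximate the
continuous-time version of such a chain by a polynomial system with one
variable per node. While the exact chain is covered by classical
Perron--Frobenius theory, the polynomial system requires its own analysis.
The central result \cite[Theorem~2]{cui} is global convergence under
detailed balance and strong connectivity. The difficulty is that the rates
are polynomials in the state and may vanish at the boundary of the simplex,
where additional equilibria can lie.

Existing work offers three routes to this result. \emph{Entropy methods}
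combine the relative entropy with LaSalle's principle. This is the argument
of \cite{cui}, and of \cite{zhang} for non-uniform hypergraphs. Because the
entropy is finite at the boundary, it must be supplemented by a proof of
persistence, i.e., that positive trajectories stay away from the boundary
(see Section~\ref{sec:app}). \emph{Reaction network theory} \cite{horn}
contains the model as a detailed-balanced mass-action system. Convergence of
positive trajectories for all such systems is proved in \cite{lv}, using the
much longer barrier construction of \cite{openai}. \emph{Consensus theory}
\cite{moreau,hendrickx} applies after rescaling the coordinates. There, a
minimum principle gives persistence, and a second argument for time-varying
weights gives agreement.

In this note, we obtain \emph{positivity, persistence and convergence from
a single identity}, by using Neyman's chi-square divergence
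$\sum_i (x_i-p_i)^2/x_i$ from the equilibrium $p$. This function is
classical. It belongs to the Csisz\'ar--Morimoto family of Lyapunov functions
for linear Markov chains \cite{morimoto,gorban}, and convex sums of this kind
were applied to nonlinear detailed-balanced dynamics on graphs in
\cite{mangesius}. Our observation is that the tensor system admits a member
of the family that is infinite at the boundary, which removes the need for a
persistence argument. \textbf{Assuming detailed balance and strong
connectivity, we provide:} 1.~a self-contained proof of convergence from
every positive initial state (Theorem~\ref{thm:main}); 2.~an explicit
exponential rate depending on that state (Proposition~\ref{prop:rate});
3.~a necessary and sufficient condition for convergence to the positive
equilibrium from a nonnegative initial state (Theorem~\ref{thm:boundary}).
The first item is independent of the other two. Only local existence,
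uniqueness, continuation and continuous dependence for ordinary differential
equations are used without proof.

\textbf{Notation:} We fix $n,m\ge2$ and $\mathcal V=\{1,\dots,n\}$.
Inequalities between vectors hold entrywise, $\mathbf 1=(1,\dots,1)^\top$,
and $\operatorname{supp}x=\{i:x_i\ne0\}$. For
$I=(i_3,\dots,i_m)\in\mathcal V^{m-2}$, we write
$x^I=x_{i_3}\cdots x_{i_m}$, with $x^I=1$ if $m=2$.

\section{Preliminaries on Rate Tensors and Hypergraphs}

This section recalls the model and the assumptions of \cite{cui}.

\subsection{Rate Tensor and Laplacian System}

Let $\mathcal R=[r_{ijI}]$ be a nonnegative tensor of order $m$, indexed by
$i,j\in\mathcal V$ and $I\in\mathcal V^{m-2}$. A positive entry is the rate
of a directed hyperedge with ordered tail $(j,I)$ and head $i$. The outflow
tensor $F$ has entries $F_{iiI}=\sum_j r_{jiI}$ and is zero elsewhere. The
Laplacian system is $\dot x=\mathcal Rx^{m-1}-Fx^{m-1}$, that is,
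\begin{equation}\label{eq:sys}
\dot x_i=\sum_{j,I}\big(r_{ijI}\,x_j-r_{jiI}\,x_i\big)\,x^I,
\qquad i\in\mathcal V.
\end{equation}

\subsection{Detailed Balance and Interaction Graph}

\begin{definition}[Detailed Balance \cite{cui}]
The tensor $\mathcal R$ is \emph{detailed balanced} at $x^*>\mathbf 0$ if
\begin{equation}\label{eq:db}
r_{ijI}\,x_j^*=r_{jiI}\,x_i^*\qquad\text{for all } i,j,I.
\end{equation}
\end{definition}

\begin{definition}[Interaction Graph \cite{cui}]
The directed graph $\mathcal G_R$ on $\mathcal V$ has an edge $j\to i$
exactly when $r_{ijI}>0$ for some $I$.
\end{definition}

\section{Convergence of the Nonlinear Laplacian System}\label{sec:conv}

\subsection{Positive Initial States}

\begin{thm}[Global convergence]\label{thm:main}
Let $\mathcal R$ be detailed balanced at $x^*>\mathbf 0$, and let
$\mathcal G_R$ be strongly connected. For every $x(0)>\mathbf 0$, the
solution of \eqref{eq:sys} exists and is positive for all $t\ge0$, and
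converges to
\[
p:=\frac{M}{\mathbf 1^\top x^*}\,x^*,\qquad M:=\mathbf 1^\top x(0).
\]
\end{thm}

\begin{proof}
Put $y_i=x_i/p_i$ and $w_{ij}(x)=p_j\sum_I r_{ijI}\,x^I$. By \eqref{eq:db},
$w_{ij}=w_{ji}$, so \eqref{eq:sys} reads
\begin{equation}\label{eq:sym}
\dot x_i=\sum_j w_{ij}(x)\,(y_j-y_i).
\end{equation}
Summing over $i$ shows that $\mathbf 1^\top x$ is constant. On
$\Delta=\{x>\mathbf 0:\mathbf 1^\top x=M\}$, let
\[
V(x)=\sum_i\frac{(x_i-p_i)^2}{x_i}.
\]
Since $\partial V/\partial x_i=1-y_i^{-2}$, collecting the terms $(i,j)$ and
$(j,i)$ gives
\begin{equation}\label{eq:diss}
\dot V(x)=\sum_{i<j}w_{ij}(x)\,(y_j-y_i)\big(y_j^{-2}-y_i^{-2}\big).
\end{equation}
On $\Delta$, each summand is nonpositive, and $w_{ij}(x)>0$ on the edges of
$\mathcal G_R$. By connectivity, $\dot V(x)=0$ only if all $y_i$ are equal,
which means $x=p$ because $\mathbf 1^\top x=\mathbf 1^\top p$. Thus
$\dot V<0$ on $\Delta\setminus\{p\}$.

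As $V\to\infty$ when any $x_i\to0$, the set
$K=\{x\in\Delta:V(x)\le V(x(0))\}$ is compact. The solution lies in $K$ as
long as it lies in $\Delta$, so it never reaches the boundary of $\Delta$
and exists for all $t\ge0$. For each $\varepsilon>0$, the continuous function
$\dot V$ is bounded above by a negative constant on the compact set
$K\cap\{V\ge\varepsilon\}$. Hence $V(x(t))$ falls below $\varepsilon$ and
stays there. Finally, $x_i\le M$ gives
$\|x(t)-p\|_2^2\le M\,V(x(t))\to0$.
\end{proof}

\begin{remark}
Identity \eqref{eq:diss} is the Csisz\'ar--Morimoto dissipation formula
\cite[Section~3.1]{gorban} for $\sum_i p_ih(y_i)$ with $h(s)=(s-1)^2/s$.
It remains valid for \eqref{eq:sys} because opposite flows share the factor
$x^I$. The entropy used in \cite{cui,zhang} corresponds to $h(s)=s\ln s$, up
to an additive constant on $\Delta$. It also decreases, but its sublevel
sets in $\Delta$ need not be compact.
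\end{remark}

\subsection{Rate of Convergence}

The same identity yields a rate valid from $t=0$. In contrast with the
dissipation estimate of \cite[Proposition~3]{zhang}, we do not assume that
the transition rates are bounded away from zero on all of $\Delta$.

\begin{prop}[Exponential rate]\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:main}, with $x(0)>\mathbf 0$, set
$V_0=V(x(0))$ and $B=2+V_0/\min_i p_i$. Let $w_*$ be the smallest positive
value of $w_{ij}(p)$ with $i\ne j$. Then, for all $t\ge0$,
\[
\|x(t)-p\|_2\le\sqrt{MV_0}\,e^{-\lambda t},\quad
\lambda=\frac{w_*}{(n-1)MB^{m+2}}.
\]
\end{prop}

\begin{proof}
From $p_i(y_i+y_i^{-1}-2)\le V\le V_0$ we get $B^{-1}\le y_i\le B$. Hence
$w_{ij}(x)\ge w_*B^{2-m}$ on every edge with $i\ne j$, and
\[
(y_j-y_i)\big(y_i^{-2}-y_j^{-2}\big)\ge 2B^{-3}(y_j-y_i)^2
\]
by the mean value theorem. Let $d=\max_i y_i-\min_i y_i$. The average of the
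$y_i$ with weights $p_i/M$ equals $1$. Therefore $|y_i-1|\le d$ and
$V=\sum_i p_i(y_i-1)^2/y_i\le MBd^2$. In \eqref{eq:diss}, keep only the edges
of a simple path from a minimizer of $y$ to a maximizer. There are at most
$n-1$ of them, so the Cauchy--Schwarz inequality gives
\[
-\dot V\ge\frac{2w_*\,d^2}{(n-1)B^{m+1}}\ge2\lambda V.
\]
Integrate and use $\|x-p\|_2^2\le MV$.
\end{proof}

\subsection{Initial States with Zero Entries}

A trajectory with a positive limit is eventually positive. Thus
Theorem~\ref{thm:main}, applied from a later time, already covers every
trajectory for which the conclusion of \cite[Theorem~2]{cui} is true. We now
identify these trajectories from the support of $x(0)\ge\mathbf 0$.

\begin{definition}[Closed Set]
A set $S\subseteq\mathcal V$ is \emph{closed} if $r_{ijI}=0$ whenever
$(j,I)\in S^{m-1}$ and $i\notin S$.
\end{definition}

Complements of closed sets are the siphons of reaction network theory
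\cite{angeli}, and the spreading of positivity used below goes back to
Vol'pert \cite{volpert}. We include the argument.

\begin{thm}[Basin of attraction]\label{thm:boundary}
Let $\mathcal R$ be detailed balanced at $x^*>\mathbf 0$, and let
$\mathcal G_R$ be strongly connected. Let $x(0)\ge\mathbf 0$ be nonzero, and
define $p$ as in Theorem~\ref{thm:main}. Then $x(t)\to p$ if and only if
$\mathcal V$ is the only closed set containing $\operatorname{supp}x(0)$.
\end{thm}

\begin{proof}
Suppose that $\operatorname{supp}x(0)$ lies in a closed set
$S\ne\mathcal V$. On the subspace $\{x:x_i=0\text{ for all }i\notin S\}$,
\eqref{eq:sys} gives $\dot x_i=0$ for $i\notin S$. By uniqueness, the
subspace is invariant, so $x(t)\not\to p$.

Suppose now that no such set exists. The solutions starting at
$x(0)+\varepsilon\mathbf 1$, $\varepsilon>0$, are positive by
Theorem~\ref{thm:main}. By continuous dependence, $x(t)\ge\mathbf 0$ on its
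interval of existence. Its mass is conserved by \eqref{eq:sym}, so it is
bounded and exists for all $t\ge0$. Then \eqref{eq:sys} gives
$\dot x_i\ge-Cx_i$ for some constant $C$, so positive entries stay positive.

Fix $t>0$ and let
$S=\operatorname{supp}x(t)\supseteq\operatorname{supp}x(0)$. For
$i\notin S$, the function $x_i$ has a minimum at $t$, and so
\[
0=\dot x_i(t)=\sum_{j,I}r_{ijI}\,x_j(t)\,x(t)^I.
\]
All terms are nonnegative, hence $r_{ijI}=0$ for $(j,I)\in S^{m-1}$. Thus $S$
is closed, and $S=\mathcal V$. Theorem~\ref{thm:main} now applies from time
$t$, with the same mass $M$.
\end{proof}

\begin{remark}
If $m=2$ and $\mathcal G_R$ is strongly connected, or if all entries of
$\mathcal R$ are positive, then $\mathcal V$ is the only nonempty closed set.
In these cases the support condition holds for every nonzero
$x(0)\ge\mathbf 0$.
\end{remark}

\section{Application: Mean-Field Walks on Two Hyperedges}\label{sec:app}

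We illustrate Section~\ref{sec:conv} on the hypergraph
$E=\{\{1,2,3\},\{3,4,5\}\}$ of \cite[Fig.~1]{cui}. Take $m=3$ and $M=1$, and
set $r_{ijk}=1$ if $\{i,j,k\}\in E$ and $r_{ijk}=0$ otherwise. Detailed
balance holds at $x^*=\mathbf 1$, the graph $\mathcal G_R$ is strongly
connected, and $p=\frac15\mathbf 1$.

A set is closed exactly when it contains every hyperedge that it meets in at
least two nodes. The maximal proper closed sets are therefore the two
hyperedges and the four pairs $\{a,b\}$ with $a\in\{1,2\}$ and
$b\in\{4,5\}$. By Theorem~\ref{thm:boundary}, an initial distribution
converges to $p$ if and only if its support has at least three nodes and is
not a hyperedge.

For instance, substitution in \eqref{eq:sys} shows that
$z=(\frac13,\frac13,\frac13,0,0)$ is an equilibrium. Hence
\cite[Theorem~2]{cui} does require a restriction on the initial state. The
same point shows why the entropy argument needs an additional step even for
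positive initial states. The relative entropy $\sum_i x_i\ln(x_i/p_i)$ equals
$\ln\frac53$ at $z$ and $\ln5$ at a vertex of the simplex. For a positive
$x(0)$ near a vertex, the closed entropy sublevel set through $x(0)$ thus
contains $z$, and LaSalle's principle on that set does not exclude $z$ as a
limit. In contrast, $V(x)\to\infty$ as $x\to z$.

\section{Conclusion}

Under detailed balance and strong connectivity, Neyman's chi-square
divergence is a strict Lyapunov function for \eqref{eq:sys} with compact
sublevel sets in the open simplex. This alone proves convergence from every
positive initial state, and the same computation gives an exponential rate.
A nonzero nonnegative initial state converges to the positive equilibrium of
the same mass exactly when its support lies in no proper closed set.

\begin{thebibliography}{99}

\bibitem{wu} S.-J. Wu and M. T. Chu, ``Markov chains with memory, tensor
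formulation, and the dynamics of power iteration,'' \emph{Appl. Math.
Comput.}, vol.~303, pp.~226--239, 2017.

\bibitem{cui} S. Cui, L. Wang, H. Jard\'on-Kojakhmetov, K. H. Johansson, and
M. Cao, ``Markov chains and random walks with memory on hypergraphs: A
tensor-based approach,'' arXiv:2604.06895, 2026.

\bibitem{zhang} C. Zhang, H. Yang, B. Jiang, and S. Cui, ``Stability and
robustness of tensor-coupled flow-conservation dynamical systems on
hypergraphs,'' arXiv:2604.10260, 2026.

\bibitem{horn} F. Horn and R. Jackson, ``General mass action kinetics,''
\emph{Arch. Ration. Mech. Anal.}, vol.~47, pp.~81--116, 1972.

\bibitem{lv} H. Lv, C. Ni, M. Wang, and S. He, ``Global convergence of
detailed balanced mass action systems,'' arXiv:2610.30808, 2026.

\bibitem{openai} OpenAI, ``Boundedness and persistence of weakly reversible
mass-action systems,'' preprint, github.com/openai/math, 2026.

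\bibitem{moreau} L. Moreau, ``Stability of continuous-time distributed
consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{hendrickx} J. M. Hendrickx and J. N. Tsitsiklis, ``Convergence of
type-symmetric and cut-balanced consensus seeking systems (extended
version),'' arXiv:1102.2361, 2011.

\bibitem{morimoto} T. Morimoto, ``Markov processes and the $H$-theorem,''
\emph{J. Phys. Soc. Japan}, vol.~18, pp.~328--331, 1963.

\bibitem{gorban} A. N. Gorban, P. A. Gorban, and G. Judge, ``Entropy: The
Markov ordering approach,'' \emph{Entropy}, vol.~12, 2010, arXiv:1003.1377.

\bibitem{mangesius} H. Mangesius, J.-C. Delvenne, and S. K. Mitter,
``Gradient and passive circuit structure in a class of non-linear dynamics on
a graph,'' arXiv:1508.00237, 2015.

\bibitem{angeli} D. Angeli, P. De Leenheer, and E. D. Sontag, ``A Petri net
approach to the study of persistence in chemical reaction networks,''
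\emph{Math. Biosci.}, vol.~210, pp.~598--618, 2007.

\bibitem{volpert} A. I. Vol'pert, ``Differential equations on graphs,''
\emph{Math. USSR-Sb.}, vol.~17, pp.~571--582, 1972.

\end{thebibliography}

\end{document}
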